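\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rmk}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\s}{\underline{s}}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A short correctness proof for the evaluation of the \\
spectral signal detection threshold and Stieltjes transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For noise with a separable variance profile, the right edge of the limiting spectrum has no closed form in general. Leeb showed that this edge, and the Stieltjes transform to its right, can be computed by Newton's method. We give a simpler proof of his full result.

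The proof has two ingredients. When the master equations are expanded in geometric series, all coefficients are nonnegative. This identifies the edge and the correct real root in one step, with no study of boundary values. A single sum-of-squares formula then supplies the convexity that Newton's method requires.
\end{abstract}

\section{Introduction}

Spectral methods for denoising keep those eigenvalues of a sample covariance matrix that are too large to be explained by noise. For white noise and a large data matrix of aspect ratio $\gamma$, the cutoff is $(1+\sqrt{\gamma})^2$. In general it is the right edge $\lambda^*$ of the limiting noise spectrum, called the \emph{spectral signal detection threshold} (SSDT). The strength of a detected signal is then estimated from the Stieltjes transform $s(\lambda)$ at points $\lambda>\lambda^*$ \cite{BN}.

When the noise has a separable variance profile, $s$ is determined by a scalar equation $F(\lambda,e)=0$ for an auxiliary function $e(\lambda)$. Leeb \cite{Leeb} proved that, on a suitable interval, $F$ is convex in $e$ and $e(\lambda)$ is its larger root. He also proved that $Q(\lambda)=\min_e F(\lambda,e)$ is convex and decreasing, with root $\lambda^*$. It follows that $\lambda^*$ and $s(\lambda)$ can be found by quadratically convergent Newton iterations.

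\subsection{This paper's contributions}

We give a new proof of this result. It occupies Sections 3 and 4 of \cite{Leeb}, and is collected below as Theorems \ref{thm-main} and \ref{thm-alg}. Like \cite{Leeb}, we start from the known master equations (Theorem \ref{thm-master}), but we use them only at non-real arguments. There are two simplifications.

The first concerns $e(\lambda)$ and $\lambda^*$. In \cite{Leeb}, the smoothness of $e(\lambda)$ on the real axis is imported from Couillet and Hachem \cite{CH}, and a chain of seven statements then establishes its range and monotonicity. The absence of roots for $\lambda<\lambda^*$ is a separate step, which requires knowing that a real root would be a boundary value of $e(z)$. We replace all of this, including the input from \cite{CH}, by one observation: \emph{the moment series of the limiting spectrum converges at $1/\lambda$ exactly when $Q(\lambda)\le 0$.}

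The second concerns convexity. In \cite{Leeb}, the convexity of $Q$ is proved by computing the derivative of the minimizer, comparing two sums term by term, and applying the Cauchy--Schwarz inequality. We observe instead that $F$ is \emph{jointly} convex in $(\lambda,e)$. The formula that shows this also gives the signs of the second and third derivatives of $F$ in $e$.

\subsection{Relation to prior work}

The theorems and algorithms are Leeb's, and we keep his notation. The usual way to locate spectral edges is through boundary values of the Stieltjes transform. It was developed by Silverstein and Choi \cite{SC}, and carried out for separable profiles in \cite[Section 3]{CH}. Variational formulas for the edges of related matrix-valued models were obtained by Lehner \cite{Lehner} and by Parmaksiz and van Handel \cite{PvH} using operators on Fock space, and by Montanari and Saeed \cite{MS} by inverting a matrix-valued Stieltjes transform. We need none of these tools.

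The devices we use are known in other settings. Erd\H{o}s and M\"uhlbacher \cite{EM} study the edge for Wigner-type matrices as a radius of convergence, by expanding the Dyson equation in a positive series. They also describe a variational formula of Ottolini based on the same expansion. Obtaining the least solution of a positive equation by iterating from zero is standard in combinatorics and computer science, where it is also combined with Newton's method \cite{EKL,PSS}. Fixed-point iteration in a half-plane is used for random matrix equations in \cite{HRS}. That partial minimization preserves joint convexity is a textbook fact \cite[Section 3.2.5]{BV}. Our contribution is to show that these devices suffice for the whole of Leeb's result.

\subsection{Outline}

Section \ref{sec-prelim} states the problems and recalls the master equations and Newton's method. Section \ref{sec-math} contains the new proof. Section \ref{sec-alg} deduces the correctness of the algorithms.

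\section{Preliminaries}
\label{sec-prelim}

\subsection{Setting and problem formulation}

Let $\N=\A^{1/2}\G\B^{1/2}$, where $\A$ and $\B$ are positive definite and the $k$-by-$l$ matrix $\G$ has iid centered entries of variance $1/l$. Let $k,l\to\infty$ with $k/l\to\gamma\in(0,\infty)$, and let the spectral distributions of $\A$ and $\B$ tend to the probability measures
\[
\sum_{i=1}^p\omega_i\delta_{a_i}
\qquad\text{and}\qquad
\sum_{j=1}^n\pi_j\delta_{b_j},
\]
where all $a_i,b_j,\omega_i,\pi_j$ are positive. As in \cite{Leeb}, the spectral distribution of $\N\N^T$ has a limit $\mu$, which is a compactly supported probability measure on $[0,\infty)$. Its SSDT and Stieltjes transform are
\[
\lambda^*=\max\operatorname{supp}\mu,
\qquad
s(z)=\int\frac{d\mu(\tau)}{\tau-z}.
\]

\noindent\textbf{Problem 1.} Compute $\lambda^*$ from $\gamma$ and the numbers $a_i,b_j,\omega_i,\pi_j$.

\medskip
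\noindent\textbf{Problem 2.} From the same data, compute $s(\lambda)$ and $s'(\lambda)$ at a given $\lambda>\lambda^*$.

\medskip
The transform attached to $\N^T\N$ is $\s(z)=\gamma s(z)+(\gamma-1)/z$, so a solution of Problem 2 also yields $\s(\lambda)$ and $\s'(\lambda)$.

\subsection{The master equations}

Let $\C^+$ be the open upper half-plane, and define the rational functions
\[
G(e)=\sum_{j=1}^n\frac{\pi_jb_j}{1+\gamma b_je},
\qquad
\Phi(z,e)=\sum_{i=1}^p\frac{\omega_ia_i}{a_iG(e)-z},
\qquad
W(z,e)=\sum_{i=1}^p\frac{\omega_i}{a_iG(e)-z}.
\]
The following description of $\mu$ is the only result from random matrix theory that we use. See Paul and Silverstein \cite{PS}, from whom \cite{Leeb} also quotes it, or \cite[Proposition 1.1]{CH} for a version with two unknowns.

\begin{thm}
\label{thm-master}
For $z\in\C^+$, the equation $e=\Phi(z,e)$ has exactly one solution $e(z)\in\C^+$, and $s(z)=W(z,e(z))$.
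\end{thm}

\subsection{Newton's root-finding algorithm}

We recall Fourier's classical condition for convergence.

\begin{lem}
\label{lem-newton}
Let $f$ be $C^2$ on the closed interval with endpoints $y_0$ and $y^*$, and suppose that $f'$ and $f''$ do not vanish there. If $f(y^*)=0$ and $f(y_0)f''(y_0)>0$, then the iterates $y_{m+1}=y_m-f(y_m)/f'(y_m)$ converge monotonically to $y^*$, and $|y_{m+1}-y^*|\le C|y_m-y^*|^2$ for a constant $C$.
\end{lem}

\begin{proof}
Changing the signs of $f$ and $y$ if necessary, assume that $f''>0$ and $y_0<y^*$. Then $f(y_0)>0$, so $f'<0$. If $y_0\le y_m<y^*$, then $y_{m+1}>y_m$, and by Taylor's theorem
\[
y^*-y_{m+1}=\frac{f''(\xi)}{2|f'(y_m)|}\,(y^*-y_m)^2>0
\]
for some $\xi\in(y_m,y^*)$. This gives the error bound and shows that the iterates increase to a limit in $[y_0,y^*]$. The limit is a root of $f$, so it is $y^*$.
\end{proof}

\section{Mathematical apparatus}
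\label{sec-math}

Put $a^*=\max_ia_i$, $b^*=\max_jb_j$ and $J=(-1/(\gamma b^*),\infty)$. On $J$ the function $G$ decreases from $+\infty$ to $0$, with $G'<0$, $G''>0$ and $G'''<0$. Hence for each $\lambda>0$ the function $T_\lambda=G-\lambda/a^*$ has exactly one root $e_\lambda^*$ in $J$, and
\[
I_\lambda:=\{e\in J: a^*G(e)<\lambda\}=(e_\lambda^*,\infty).
\]
For $e\in I_\lambda$ the numbers $h_i=\lambda-a_iG(e)$ are positive, and we define
\begin{equation}
\label{eq-F}
F_\lambda(e)=F(\lambda,e):=e-\Phi(\lambda,e)=e+\sum_{i=1}^p\frac{\omega_ia_i}{h_i}\;>\;e.
\end{equation}

\begin{thm}[Leeb]
\label{thm-main}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $\lambda>0$, we have $F_\lambda''>0$ and $F_\lambda'''<0$ on $I_\lambda$, and $F_\lambda\to+\infty$ at both ends of $I_\lambda$. Thus $R_\lambda:=F_\lambda'$ is increasing and concave, and its unique root $t(\lambda)$ minimizes $F_\lambda$.
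\item[(b)] The function $Q(\lambda):=F(\lambda,t(\lambda))$ is smooth on $(0,\infty)$, with $Q'(\lambda)=(\partial_\lambda F)(\lambda,t(\lambda))<0$ and $Q''(\lambda)>0$.
\item[(c)] The SSDT $\lambda^*$ is the unique root of $Q$.
\item[(d)] The function $e(z)$ continues analytically to every $\lambda>\lambda^*$. For such $\lambda$, we have $0\in I_\lambda$ and $F_\lambda(0)>0$, and $F_\lambda$ has exactly two roots in $I_\lambda$. Both are negative, and $e(\lambda)$ is the larger. Moreover $F_\lambda'(e(\lambda))>0$, $e'(\lambda)>0$ and $s(\lambda)=W(\lambda,e(\lambda))$.
\end{enumerate}
\end{thm}

We first locate $e(\lambda)$ and $\lambda^*$, and then turn to convexity.

\subsection{The location of $e(\lambda)$ and $\lambda^*$}

In the variables $x=1/z$ and $u=-e$, every fraction in the master equations is the sum of a geometric series. Accordingly, let
\begin{gather*}
g(u)=\sum_{j=1}^n\pi_jb_j\sum_{r\ge0}(\gamma b_ju)^r,\\
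\varphi(x,u)=x\sum_{i=1}^p\omega_ia_i\sum_{r\ge0}\bigl(a_ixg(u)\bigr)^r,
\qquad
\psi(x,u)=\sum_{i=1}^p\omega_i\sum_{r\ge0}\bigl(a_ixg(u)\bigr)^r.
\end{gather*}
These are power series with nonnegative coefficients. At nonnegative arguments we allow them the value $+\infty$, and may then compose and rearrange them freely. A geometric series with nonnegative ratio converges exactly when the ratio is less than $1$. So for $\lambda>0$ and $u\in[0,\infty]$,
\begin{equation}
\label{eq-finite}
\varphi(1/\lambda,u)<\infty
\iff -u\in I_\lambda
\iff \psi(1/\lambda,u)<\infty.
\end{equation}
When these conditions hold, the series converge absolutely for all complex $z,w$ with $|z|\ge\lambda$ and $|w|\le u$, and
\begin{equation}
\label{eq-sum}
\Phi(z,-w)=-\varphi(1/z,w),
\qquad
W(z,-w)=-\psi(1/z,w)/z.
\end{equation}

We solve $u=\varphi(x,u)$ by iteration. Define power series in $x$ by
\[
U_0=0,\qquad U_{m+1}(x)=\varphi(x,U_m(x)).
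\]
By induction, each coefficient of $U_m$ is nonnegative and nondecreasing in $m$. Since $\varphi$ has a factor $x$, induction also shows that $U_{m+1}$ and $U_m$ agree through degree $m$. Let $U$ be the limiting series, and put $M(x)=\psi(x,U(x))$. By monotone convergence, $U_m(x)\uparrow U(x)$ and $U(x)=\varphi(x,U(x))$ for every $x>0$.

\begin{lem}
\label{lem-least}
For $\lambda>0$, the following are equivalent:
\[
\text{(i) } F_\lambda(e)\le0 \text{ for some } e\in I_\lambda;
\qquad
\text{(ii) } U(1/\lambda)<\infty;
\qquad
\text{(iii) } M(1/\lambda)<\infty.
\]
When they hold, $-U(1/\lambda)$ is the largest root of $F_\lambda$ in $I_\lambda$.
\end{lem}

\begin{proof}
Put $x=1/\lambda$. By \eqref{eq-finite} with $u=U(x)$, both (ii) and (iii) are equivalent to $-U(x)\in I_\lambda$. In that case $-U(x)$ is a root of $F_\lambda$ by \eqref{eq-sum}, so (i) holds.

Conversely, suppose that $-u\in I_\lambda$ and $F_\lambda(-u)\le0$. Then $u>0$ by \eqref{eq-F}, and $\varphi(x,u)\le u$ by \eqref{eq-sum}. Since $\varphi$ is increasing in its second argument, induction gives $U_m(x)\le u$ for all $m$. Hence $U(x)\le u$, which proves (ii) and the last assertion.
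\end{proof}

\begin{prop}
\label{prop-edge}
We have $\lambda^*>0$. If $0<\lambda<\lambda^*$, then $F_\lambda>0$ on $I_\lambda$. If $\lambda>\lambda^*$, then $e(z)$ continues analytically to $\lambda$, the value $e(\lambda)$ is the largest root of $F_\lambda$ in $I_\lambda$, and $s(\lambda)=W(\lambda,e(\lambda))$.
\end{prop}

\begin{proof}
We show that $M$ is the moment series of $\mu$. For a fixed negative $e\in J$ we have $F(\lambda,e)\to e<0$ as $\lambda\to\infty$, so the conditions of Lemma \ref{lem-least} hold for large $\lambda$. Take any $\lambda$ for which they hold, and any $z\in\C^+$ with $|z|\ge\lambda$.

The numbers $e_m=-U_m(1/z)$ have modulus at most $U(1/\lambda)$, so $e_{m+1}=\Phi(z,e_m)$ by \eqref{eq-sum}. By dominated convergence they tend to $e_\infty=-U(1/z)$, and so $e_\infty=\Phi(z,e_\infty)$. Now $\im e\ge0$ implies $\im G(e)\le0$, which implies $\im\Phi(z,e)>0$. Starting from $e_0=0$, we obtain $\im e_m\ge0$ for all $m$. Hence $\im e_\infty\ge0$, and then $e_\infty=\Phi(z,e_\infty)\in\C^+$. Theorem \ref{thm-master} and \eqref{eq-sum} now give
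\begin{equation}
\label{eq-series}
e(z)=-U(1/z),\qquad s(z)=-M(1/z)/z.
\end{equation}

On the other hand, $s(z)=-\sum_{r\ge0}z^{-r-1}\int\tau^r\,d\mu(\tau)$ for $|z|>\lambda^*$. So the coefficients of $M$ are the moments of $\mu$. The first moment is $g(0)\sum_i\omega_ia_i>0$, whence $\lambda^*>0$. For every $\lambda>0$, Tonelli's theorem gives
\[
M(1/\lambda)=\int\sum_{r\ge0}(\tau/\lambda)^r\,d\mu(\tau).
\]

If $\lambda<\lambda^*$, the integrand is infinite on a set of positive measure, so $F_\lambda>0$ on $I_\lambda$ by Lemma \ref{lem-least}. If $\lambda>\lambda^*$, the integrand is bounded on the support of $\mu$, so the conditions of Lemma \ref{lem-least} hold. Therefore \eqref{eq-series} is valid for all $z\in\C^+$ with $|z|>\lambda^*$, and its right-hand sides are analytic on $\{|z|>\lambda^*\}$. Setting $z=\lambda>\lambda^*$, we obtain the remaining claims from Lemma \ref{lem-least} and \eqref{eq-sum}.
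\end{proof}

\subsection{Behavior of $F_\lambda(e)$ and of its minimum}

Apply the rule $(1/h)''=2(h')^2/h^3-h''/h^2$ to each term of \eqref{eq-F}. The second derivative of $F$ at $(\lambda,e)$ in a direction $(\alpha,\beta)\ne(0,0)$ is
\begin{equation}
\label{eq-hess}
H(\alpha,\beta)=\sum_{i=1}^p\omega_ia_i
\left[\frac{2\bigl(\alpha-a_iG'(e)\beta\bigr)^2}{h_i^3}+\frac{a_iG''(e)\beta^2}{h_i^2}\right]>0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(a) We have $F_\lambda''=H(0,1)>0$. By \eqref{eq-hess}, $H(0,1)$ is a positive combination of products of the functions $-G'$, $G''$ and $1/h_i$. Each of these is positive and has negative derivative in $e$, so $F_\lambda'''<0$. Finally, \eqref{eq-F} shows that $F_\lambda\to+\infty$ as $e\to\infty$, and also as $e\downarrow e_\lambda^*$, where $\min_ih_i\downarrow0$.

(b) Since $F_\lambda''>0$, the implicit function theorem shows that $t$ is smooth. Since $\partial_eF=0$ at $(\lambda,t(\lambda))$, the chain rule gives, at that point,
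\[
Q'=\partial_\lambda F=-\sum_{i=1}^p\frac{\omega_ia_i}{h_i^2}<0,
\qquad
Q''=H(1,t')+t''\,\partial_eF=H(1,t')>0.
\]

(c) By Proposition \ref{prop-edge}, $Q>0$ on $(0,\lambda^*)$ and $Q\le0$ on $(\lambda^*,\infty)$. As $Q$ is continuous and strictly decreasing, $\lambda^*$ is its unique root.

(d) For $\lambda>\lambda^*$ we have $Q(\lambda)<0$, so by (a) the function $F_\lambda$ has exactly one root on each side of $t(\lambda)$. Both are negative by \eqref{eq-F}. Thus the half-line $I_\lambda$ contains $0$, and $F_\lambda(0)>0$. Proposition \ref{prop-edge} gives the analytic continuation and the formula for $s(\lambda)$, and identifies $e(\lambda)$ as the larger root, at which $F_\lambda'>0$. Differentiating $F(\lambda,e(\lambda))=0$ gives $e'=-\partial_\lambda F/\partial_eF>0$.
\end{proof}

\begin{rmk}
For white noise ($p=n=1$ and $a_1=b_1=1$), the iteration gives $M(x)=1+x+(1+\gamma)x^2+\cdots$, the Marchenko--Pastur moment series. Direct minimization gives $Q(\lambda)=\bigl((1+\sqrt\gamma)^2/\lambda-1\bigr)/\gamma$, whose root is the familiar threshold.
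\end{rmk}

\section{Algorithms}
\label{sec-alg}

We now recall the four algorithms of \cite{Leeb} and verify them. To \emph{halve} in an open half-line will mean to start from any of its points and repeatedly move halfway to its left endpoint.

\subsection{Computation of $\lambda^*$}

\begin{alg}[The endpoint $e_\lambda^*$, for $\lambda>0$]
\label{alg-end}
Halve in $J$ until $T_\lambda(e)>0$. From that point, run Newton's method on $T_\lambda$.
\end{alg}

\begin{alg}[The values $t(\lambda)$, $Q(\lambda)$ and $Q'(\lambda)$, for $\lambda>0$]
\label{alg-min}
Find $I_\lambda$ by Algorithm \ref{alg-end}, and halve in $I_\lambda$ until $R_\lambda(e)<0$. From that point, run Newton's method on $R_\lambda$. Return the limit $t$, together with $F(\lambda,t)$ and $(\partial_\lambda F)(\lambda,t)$.
\end{alg}

\begin{alg}[The threshold $\lambda^*$]
\label{alg-edge}
Halve in $(0,\infty)$ until $Q(\lambda)>0$. From that point, run Newton's method on $Q$. All values of $Q$ and $Q'$ are supplied by Algorithm \ref{alg-min}.
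\end{alg}

\begin{rmk}
The pseudocode in \cite{Leeb} prints the last test as $Q(\lambda)<0$. The accompanying text asks for a starting point to the left of the root, which is the condition $Q(\lambda)>0$ used here.
\end{rmk}

\subsection{Evaluation of $s(\lambda)$ and $s'(\lambda)$}

\begin{alg}[The values $s(\lambda)$ and $s'(\lambda)$, for $\lambda>\lambda^*$]
\label{alg-s}
Run Newton's method on $F_\lambda$ from $0$, and call the limit $e$. Return the values at $(\lambda,e)$ of $W$ and of $\partial_\lambda W-(\partial_eW)(\partial_\lambda F)/\partial_eF$.
\end{alg}

\subsection{Convergence and cost}

\begin{thm}[Leeb]
\label{thm-alg}
In Algorithms \ref{alg-end}--\ref{alg-s}, every halving stage terminates. The Newton iterates converge monotonically and quadratically to $e_\lambda^*$, $t(\lambda)$, $\lambda^*$ and $e(\lambda)$, respectively, and the outputs are as stated. Each step of Algorithms \ref{alg-end}, \ref{alg-min} and \ref{alg-s} takes $O(p+n)$ operations, and each step of Algorithm \ref{alg-edge} takes one call to Algorithm \ref{alg-min}.
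\end{thm}

\begin{proof}
By the signs of $G'$ and $G''$ and by Theorem \ref{thm-main}(a)--(c), each of $T_\lambda$, $-R_\lambda$ and $Q$ has negative first derivative, positive second derivative, and a root in its open half-line. Each is therefore positive exactly to the left of its root. Halving reaches that region in finitely many steps, and Lemma \ref{lem-newton} then applies. The outputs of Algorithm \ref{alg-min} are correct by Theorem \ref{thm-main}(b).

For Algorithm \ref{alg-s}, parts (a) and (d) show that $F_\lambda'$ and $F_\lambda''$ are positive on $[e(\lambda),0]$ and that $F_\lambda(0)>0$. So Lemma \ref{lem-newton} applies again. The outputs are correct because $s(\lambda)=W(\lambda,e(\lambda))$ and $e'=-\partial_\lambda F/\partial_eF$.

Finally, $G$, $G'$ and $G''$ are sums of $n$ terms. Once they are known, each remaining quantity takes $O(p)$ operations.
\end{proof}

\begin{rmk}
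As in the analysis of \cite{Leeb}, arithmetic and the inner roots are treated as exact, and $O(p+n)$ is the cost of one step.
\end{rmk}

\section{Conclusion}

The correctness of Leeb's algorithms rests on two properties of the master equations. Their series expansion has nonnegative coefficients, so $F_\lambda$ has a root in $I_\lambda$ exactly when the moment series of $\mu$ converges at $1/\lambda$. This determines both $\lambda^*$ and $e(\lambda)$. Their second derivative is the sum of squares \eqref{eq-hess}, which gives the signs needed for Newton's method. Since the algorithms are unchanged, we refer to \cite[Section 5]{Leeb} for numerical results.

\begin{thebibliography}{99}

\bibitem{BN}
F.~Benaych-Georges and R.~R. Nadakuditi.
The singular values and vectors of low rank perturbations of large rectangular random matrices.
\emph{J. Multivariate Anal.}, 111:120--135, 2012.

\bibitem{BV}
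S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}.
Cambridge University Press, 2004.

\bibitem{CH}
R.~Couillet and W.~Hachem.
Analysis of the limiting spectral measure of large random matrices of the separable covariance type.
\emph{Random Matrices Theory Appl.}, 3(4), 2014. arXiv:1310.8094.

\bibitem{EM}
L.~Erd\H{o}s and P.~M\"uhlbacher.
Bounds on the norm of Wigner-type random matrices.
arXiv:1802.05175, 2018.

\bibitem{EKL}
J.~Esparza, S.~Kiefer, and M.~Luttenberger.
Computing the least fixed point of positive polynomial systems.
arXiv:1001.0340, 2010.

\bibitem{HRS}
J.~W. Helton, R.~Rashidi Far, and R.~Speicher.
Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints.
\emph{Int. Math. Res. Not.}, 2007.

\bibitem{Leeb}
W.~Leeb.
Rapid evaluation of the spectral signal detection threshold and Stieltjes transform.
arXiv:1904.11665, 2019.

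\bibitem{Lehner}
F.~Lehner.
Computing norms of free operators with matrix coefficients.
\emph{Amer. J. Math.}, 121(3):453--486, 1999.

\bibitem{MS}
A.~Montanari and B.~Saeed.
Variational formulas for the spectrum of block Wishart matrices.
arXiv:2606.27774, 2026.

\bibitem{PvH}
E.~Parmaksiz and R.~van Handel.
Computing extreme singular values of free operators.
arXiv:2510.23987, 2025.

\bibitem{PS}
D.~Paul and J.~W. Silverstein.
No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix.
\emph{J. Multivariate Anal.}, 100(1):37--57, 2009.

\bibitem{PSS}
C.~Pivoteau, B.~Salvy, and M.~Soria.
Algorithms for combinatorial systems: well-founded systems and Newton iterations.
arXiv:1109.2688, 2011.

\bibitem{SC}
J.~W. Silverstein and S.-I. Choi.
Analysis of the limiting spectral distribution of large dimensional random matrices.
\emph{J. Multivariate Anal.}, 54(2):295--309, 1995.

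\end{thebibliography}

\end{document}
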